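# How Close Can One Split Get? The Minimax Rate of Split Selection in Segmented Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how close a split chosen from data can be to *some* true split of a segmented linear regression model, when nothing is assumed about the number of segments, their widths or the individual changes between them. For independent regressors and overall nonlinearity at least $\Delta$, the minimax expected distance is of exact order $(n\Delta^2\log n)^{-1/5}$. The logarithm makes the rate faster, because the selector is free to choose which split to report. The rate is attained in $O(n\log n)$ time by sampling a chain of nested windows with multiplicative weights. This works even when the information about each individual split tends to zero. We also show that the conditional Kendall's $\tau$ criterion of Zheng and Chen is inconsistent for every off-centre hinge, and that no rule is uniformly consistent under unrestricted dependence between the regressors.

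## 1 Introduction

A regression tree with linear leaves is grown one split at a time, and any true boundary is an acceptable choice at a given node. Zheng and Chen [1] accordingly assess a selected variable and level $(\hat j,\hat a)$ by its distance $d((\hat j,\hat a),\mathcal S)$ to the whole set $\mathcal S$ of true splits.

We ask how small this distance can be made, uniformly over all segmented linear models that are appreciably nonlinear. The difficulty is that the nonlinearity may be spread over many boundaries, each too weak to detect. Recovering the partition is then impossible, but finding one boundary is not.

**Minimax Rate** Over models with arbitrarily many segments, the minimax risk is of order $(n\Delta^2\log n)^{-1/5}$, with constants that do not depend on the dimension. Searching many locations usually costs a logarithm, whereas here it gains one. For models with at most $Q$ splits, we determine the risk up to logarithmic factors for every $Q$.

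**Split Selection Algorithm** The optimal rule multiplies weak evidence of curvature along chains of nested windows and draws one chain at random. It does not know $\Delta$, $Q$, the marginal densities or the error distribution. The errors may be skewed and heteroscedastic.

**Limits of Split Selection** The Kendall's $\tau$ criterion was proposed for this loss, but its risk does not tend to zero even with one regressor and two segments. We also show that our independence assumption cannot be dropped, and that our measure of nonlinearity cannot be replaced by the $L^2$ distance from linear models.

All proofs are in the supplementary material that follows the references.

### 1.1 Related Work

Linear model trees include GUIDE [2], PILOT [3] and CLARITree [4], whose analyses concern selection bias or prediction error. The loss studied here is taken from [1].

For univariate piecewise constant signals, the noiseless least squares split falls on a true change point [5]. [6] showed that this fails for piecewise linear signals, and proposed using the narrowest interval with a significant contrast. [7] recently repaired binary segmentation by a look-ahead step, with error $(\log n/n)^{1/2}$ for a fixed continuous signal. Our lower bound shows that this rate cannot hold uniformly, even with two kinks.

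The closest uniform results locate all the changes. [8] obtained error $(\log n/(n\kappa^2))^{1/3}$ for a slope change $\kappa$, provided each of the $Q$ changes has squared signal-to-noise ratio at least of order $Q\log n$. [9, 10] gave intervals that contain a change without signal conditions, but bounds on their widths require detectable changes. For piecewise constant signals, [11] allowed arbitrarily many weak changes and localized the strong ones. In our least favourable models, *every* change has squared signal-to-noise ratio of order $1/\log n$. We know of no earlier minimax result for finding one change in this regime.

Several ingredients are borrowed. Our local statistic adapts the differenced local sums of [10] to an unknown design, and Line 4 of Algorithm 1 follows [6]. Our nonlinearity index is a hinge version of the marked residual process [12]. The product weights come from testing by betting [13], and their second moment analysis follows that of directed polymers [14]. Behind the logarithmic gain is the classical fact that the maximum of $N$ independent Gaussians fluctuates on the scale $(\log N)^{-1/2}$ [15]. Proposition 4.1(ii) uses the idea of hiding one variable in the fine structure of another [16].

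## 2 Split Selection in Segmented Linear Models

This section defines the problem, examines the Kendall's $\tau$ criterion and states the main theorem.

### 2.1 Framework

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^p$ and

$$Y=m(X)+\varepsilon,\qquad m(x)=\sum_{l=1}^{L_0}(\alpha_l+x'\beta_l)\,\mathbb 1(x\in D_l),\qquad \mathrm E(\varepsilon\mid X)=0. \tag{1}$$

The $D_l$ are axis-aligned boxes that partition the cube, and $L_0$ is any finite number.

Let $\mathcal S_j$ be the smallest finite set such that, for almost every $x_{-j}$, the map $x_j\mapsto m(x)$ is affine almost everywhere on each component of $(0,1)\setminus\mathcal S_j$. The true splits are $\mathcal S=\{(j,a):a\in\mathcal S_j\}$. We use the loss of [1], truncated at one:

$$d((j,a),\mathcal S)=\min\{1,\operatorname{dist}(a,\mathcal S_j)\}.$$

A variable without true splits incurs loss one.

**Assumption 2.1** The coordinates of $X$ are independent, with densities between $1/\lambda$ and $\lambda$.

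**Assumption 2.2** $\mathrm E\{\exp(Y^2)\mid X\}\le2$.

Assumption 2.2 fixes the scale of a sub-Gaussian response.

To measure nonlinearity, let $k_{j,a}(X_j)$ be the residual of the population regression of $(X_j-a)_+$ on $(1,X_j)$. For $z\in[0,1]^p$, put $\phi_{j,z}(X)=\mathbb 1(X_i\le z_i\text{ for all }i\ne j)$ and

$$\Gamma(j,z)=\mathrm E\{Y\,k_{j,z_j}(X_j)\,\phi_{j,z}(X)\},\qquad \Gamma^*=\max_j\sup_z|\Gamma(j,z)|. \tag{2}$$

Under Assumption 2.1, replacing $Y$ by its linear regression residual leaves (2) unchanged. For $p=1$, $\Gamma^*$ is simply the largest absolute covariance between that residual and a hinge. The index misses no segmented model, including those with pure interactions.

**Lemma 2.1** *Under Assumption 2.1, $\Gamma^*>0$ if and only if $\mathcal S\neq\varnothing$.*

Let $\mathcal P(\Delta,Q)$ consist of the laws satisfying (1), both assumptions, $\Gamma^*\ge\Delta$ and $|\mathcal S|\le Q$. The value $Q=\infty$ imposes no bound. The minimax risk, over possibly randomized rules, is

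$$R_n(\Delta,Q)=\inf_{(\hat j,\hat a)}\ \sup_{\mathcal P(\Delta,Q)}\mathrm E\,d((\hat j,\hat a),\mathcal S).$$

### 2.2 Analysis of the Kendall's τ Criterion

For $p=1$, Algorithm 1 of [1] maximizes

$$\mathcal C(a)=|\hat\tau(X,\hat e\mid X\le a)|+|\hat\tau(X,\hat e\mid X>a)|,$$

where $\hat e$ is the least squares residual and $\hat\tau$ is the usual Kendall coefficient.

**Proposition 2.1** *Let $X\sim U[0,1]$ and $Y=(X-t)_++\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. For every $\sigma>0$ and $t\in(0,1)\setminus\{1/2\}$, there is $\delta>0$ such that any maximizer $\hat a$ of $\mathcal C$ satisfies $\mathrm P(|\hat a-t|>\delta)\to1$.*

Thus the conclusions of Lemma 2.1 and Theorem 2.1 of [1] fail. Here we read their condition (2) as concerning distinct variables, since otherwise it excludes every continuous split variable. Their proof treats the Kendall coefficient of a mixture as the mixture of the coefficients, which omits the pairs that straddle the boundary.

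### 2.3 The Minimax Rate

Write $\rho_n=(n\Delta^2\log n)^{-1/5}$.

**Theorem 2.1** *Fix $p\ge1$, $\lambda\ge1$ and $0<\Delta\le1/600$. There are an absolute constant $c>0$ and a constant $C=C(\lambda)$ such that, for $n\ge n_0(p,\lambda,\Delta)$,*

$$c\,\rho_n\le R_n(\Delta,\infty)\le C\rho_n .$$

*Moreover, for every integer $Q\ge2$,*

$$c\min\Big\{\Big(\frac{Q^2}{n\Delta^2\log Q}\Big)^{1/3},\rho_n\Big\}\le R_n(\Delta,Q)\le C\min\Big\{\Big(\frac{Q^2\log n}{n\Delta^2}\Big)^{1/3},\rho_n\Big\}. \tag{3}$$

*Algorithm 1 attains all the upper bounds simultaneously. The lower bounds already hold for a uniform design, Gaussian errors and continuous convex functions of one coordinate.*

The lower bound uses about $1/h$ blocks of length $4h$. Each block has either one central kink or two half-sized kinks at distance $h$ from its centre. The Kullback–Leibler divergence between these two options is of order $n\Delta^2h^5$.

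If $h$ is any fixed multiple of $\rho_n$, this divergence is $O(1/\log n)$. No prespecified block can then be decoded asymptotically better than by a coin toss. Yet when the multiple is large, Algorithm 1 typically lands within a small fraction of $h$ from a true kink.

## 3 Optimal Split Selection

The sample is divided into thirds. The first third selects the variable, the second selects starting windows, and the last descends from these windows to a split level. From now on, constants $c,C,c_0,C_i$ depend only on $\lambda$, and "large $n$" means $n\ge n_0(p,\lambda,\Delta)$.

### 3.1 Local Curvature from Triples

Fix $(j,z)$, and put $U=X_j$, $W=Y\phi_{j,z}(X)$ and $g(u)=\mathrm E(W\mid U=u)$.

At *resolution* $B$, a power of two, divide $(0,1]$ into $B$ equal half-open bins. A *window* is a union of three consecutive bins. Its *children* are the four windows of resolution $2B$ that it contains. A window is *null* if it contains no point of $\mathcal S_j$.

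Take independent observations $(U_i,W_i)$, $i=1,2,3$, one from each bin of a window $w$ in increasing order. Define

$$\begin{aligned}\xi&=B\{(U_3-U_2)W_1-(U_3-U_1)W_2+(U_2-U_1)W_3\},\\ V&=B^3(U_2-U_1)(U_3-U_2)(U_3-U_1).\end{aligned} \tag{4}$$

Let $\nu_w=\mathrm EV$. The *curvature* of $w$ is $\kappa_w=B^2\,\mathrm E\xi/\nu_w$.

**Lemma 3.1** *We have $c\le\nu_w\le12$, and:*

*(i) $\kappa_w=0$ if $w$ is null;*

*(ii) $\kappa_w$ is a convex combination of the curvatures of its children;*

*(iii) for $B\ge4$, $B^{-1}\sum_w|\kappa_w|\ge c_0|\Gamma(j,z)|-C/B$, where the sum is over windows of resolution $B$ and $0<c_0\le1$.*

In a subsample, the $l$-th triple of a window consists of the $l$-th observation to fall in each of its bins. We use the second third of the data at all resolutions $B\in[n^{1/6},n^{1/3}]$. Let $\bar\xi_w$ and $\hat\nu_w$ be the averages of $\xi$ and $V$ over the first $\lfloor n/(8\lambda B)\rfloor$ triples, and set

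$$\hat\kappa_w=B^2\bar\xi_w/\hat\nu_w,\qquad \tilde\kappa_w=\kappa_w\nu_w/\hat\nu_w,\qquad \epsilon_B=C_1\sqrt{B^5\log n/n}.$$

Here $C_1\ge1$ is a sufficiently large constant, and $\tilde\kappa_w$ is used only in the analysis.

Curvature of order $\Delta$ exceeds the threshold $\epsilon_B$ only at widths of order $(\log n/(n\Delta^2))^{1/5}$ or more. We need windows narrower by a factor $(\log n)^{2/5}$.

### 3.2 Weighted Descent below the Significance Threshold

Let $\hat\Gamma(j,z)$ be the sample version of (2) on the first third, with $k_{j,a}$ replaced by the sample residual. The constant $\eta=\eta(\lambda)>0$ below is fixed in Supplement B.3.

---

**Algorithm 1** Split Selection by Weighted Descent

**Input:** The data and the density bound $\lambda$.

**Output:** A split variable and level.

1. Maximize $|\hat\Gamma(j,z)|$ over $j$ and over $z$ in the grid of mesh $1/\lceil\log n\rceil$. Fix a maximizer $(j,z)$. Set $\gamma_0=c_0|\hat\Gamma(j,z)|/20$ and $\gamma_1=\gamma_0(\log n)^{3/4}$.
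2. Let $B_0$ be the largest power of two with $B_0^5\le\eta n\gamma_0^2\log n$. Call resolution $B_s=2^{-s}B_0$ *level* $s$. Let $\bar s$ be the least integer with $2^{\bar s}\ge\sqrt{\log n}$.
3. Compute the estimates $\hat\kappa_w$.
4. **If** some window of resolution $B\ge B_0$ has $|\hat\kappa_w|>\epsilon_B$, **return** $j$ and the midpoint of a narrowest such window.
5. **Else if** some window of level $s\in\{1,\dots,\bar s\}$ has $|\hat\kappa_w|>\gamma_1+\epsilon_{B_s}$, let $\mathcal R$ consist of one such window and set $\gamma=\gamma_1$.
6. **Else** let $\mathcal R$ be a largest disjoint family of level-$\bar s$ windows with $|\hat\kappa_w|\ge2\gamma_0$, and set $\gamma=\gamma_0$.
7. Draw a path $\pi$ with probability proportional to $F(\pi)$, defined in (5). **Return** $j$ and the midpoint of its last window.

---

The members of $\mathcal R$ are called *roots*, and $s^*$ denotes their common level. A *path* $\pi=(w_{s^*},\dots,w_0)$ starts at a root and repeatedly moves to a child until it reaches level zero.

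Give each level $s<s^*$ its own $\lfloor2^{-s}n/8\rfloor$ observations from the last third. Put $K=\lfloor n/(20\lambda B_0)\rfloor$ and $b_s=8(s+1)(s+2)$. For a level-$s$ window $w$ below a root $r$, let $\xi_{w,l}$ be the statistic (4) of its $l$-th triple in that subsample. Define

$$\theta_w=\frac{\operatorname{sgn}(\hat\kappa_r)\,b_sB_s^2}{\gamma\,\hat\nu_wK},\qquad F_w=\prod_{l=1}^K|1+\theta_w\xi_{w,l}|,\qquad F(\pi)=\prod_{s<s^*}F_{w_s}. \tag{5}$$

If all weights vanish, any path is taken. If another step cannot be carried out, the output is arbitrary. In the analysis, each subsample is extended indefinitely so that the required triples exist. Supplement B.2 shows that this has a negligible effect.

The mean of $F_w$ is roughly exponential in the signed curvature, whatever the local error variance. A single weight is very noisy. In Line 6, however, there are $n^{1/5-o(1)}$ disjoint roots, so the total weight concentrates even when each weight has relative variance $n^{c}$ for a small $c$. We can therefore multiply standardized evidence by a constant times $\sqrt{\log n}$, which produces the logarithmic gain. Lines 4 and 5 handle the cases where a few windows would dominate the total.

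**Lemma 3.2** *For large $n$, with probability at least $1-2/n$, we have $c\Delta\le\gamma_0\le1$ and, at all resolutions $B\in[n^{1/6},n^{1/3}]$,*

$$\max_w|\nu_w/\hat\nu_w-1|\le n^{-1/4},\qquad \max_w|\hat\kappa_w-\tilde\kappa_w|\le\epsilon_B,\qquad \sum_w|\tilde\kappa_w|\ge4\gamma_0B. \tag{6}$$

**Lemma 3.3** *Condition on the first two thirds of the data. Suppose that they satisfy the conclusions of Lemma 3.2 and that Line 7 is reached. Let $T=\sum_\pi F(\pi)$, and let $d(\pi)$ be the loss when $\pi$ is drawn. For large $n$,*

$$\text{(i)}\ \ \sum_\pi d(\pi)\,\mathrm EF(\pi)\le\frac{4\,\mathrm ET}{B_0},\qquad\qquad \text{(ii)}\ \ \operatorname{Var}T\le\frac{C(\mathrm ET)^2}{\sqrt{\log n}}.$$

These lemmas give the upper bounds of Theorem 2.1.

For fixed $p$, the running time is $O(n\log n)$. Line 1 needs only sums over a polylogarithmic number of grid cells. Each resolution takes one pass through the data, and there are $o(n)$ paths.

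## 4 Limits of Split Selection

Two natural relaxations of the model make uniform consistency impossible.

**Proposition 4.1** *Let $p=2$ and $Q=\infty$. After either of the following changes, the minimax risk is at least $1/2$ for every $n$.*

*(i) The condition $\Gamma^*\ge\Delta$ is replaced by the condition that $m$ has $L^2$ distance at least $1/25$ from all affine functions.*

*(ii) Assumption 2.1 is replaced by the condition that $X$ has a joint density in $[2/3,4/3]$, and $\Delta$ is a sufficiently small absolute constant.*

The obstruction in (i) is that $x_1x_2$ can be approximated by splitting on either variable alone. In (ii), fine dependence in the design lets either variable imitate the other.

## 5 Conclusion

One true split of a nonlinear segmented model can be located at the minimax rate $(n\Delta^2\log n)^{-1/5}$, without any condition on individual segments. For a restricted number of splits, a logarithmic gap remains in (3). The results concern a single node and are asymptotic. We have not optimized the constants or evaluated the algorithm numerically.

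---

# Supplementary Material

## A Supplements for Section 2

### A.1 Proof of Lemma 2.1

If $\mathcal S$ is empty, independence makes $\mathrm E(Y\phi_{j,z}\mid X_j)$ affine. Hence every $\Gamma(j,z)$ vanishes.

Conversely, suppose $\Gamma^*=0$. For rational $a$, the function $x_{-j}\mapsto\mathrm E\{m(X_j,x_{-j})k_{j,a}(X_j)\}$ integrates to zero over every lower orthant under the law of $X_{-j}$. It therefore vanishes almost everywhere. For almost every $x_{-j}$, the linear regression residual of $m(\cdot,x_{-j})$ is then orthogonal to all affine functions and all rational hinges. Their span is dense in $L^2$, so this residual is zero and $\mathcal S_j=\varnothing$. ∎

### A.2 Proof of Proposition 2.1

The population least squares slope is

$$\beta=12\int_t^1(x-t)(x-\tfrac12)\,dx=(1-t)^2(1+2t),\qquad\text{so}\qquad 1-\beta=t^2(3-2t).$$

Put $r(x)=(x-t)_+-\beta x$ and $\Psi(u)=2\Phi(u/(\sqrt2\sigma))-1$, where $\Phi$ is the standard normal distribution function. The population Kendall coefficient on an interval $I$ is

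$$\tau(I)=\frac2{|I|^2}\iint_{x<y,\ x,y\in I}\Psi(r(y)-r(x))\,dx\,dy.$$

Since $r$ is continuous, $\tau([0,a])$ and $\tau([a,1])$ are continuously differentiable in $a\in(0,1)$.

Let $H(v)=2\int_0^1(1-u)\Psi(vu)\,du$. Then $\tau([0,a])=-H(\beta a)$ for $a\le t$, and $\tau([a,1])=H((1-\beta)(1-a))$ for $a\ge t$. Both are nonzero at $t$. Hence $\bar{\mathcal C}(a)=|\tau([0,a])|+|\tau([a,1])|$ is differentiable at $t$, and each term can be differentiated from the side where its formula holds:

$$\bar{\mathcal C}'(t)=\beta H'(v_L)-(1-\beta)H'(v_R),\qquad v_L=\beta t,\quad v_R=(1-\beta)(1-t).$$

The function $J(v)=v^2H'(v)=2\int_0^v(1-u/v)\,u\,\Psi'(u)\,du$ is positive and increasing. Substitution gives

$$t^2(1-t)^2\,\bar{\mathcal C}'(t)=\frac{J(v_L)}{1+2t}-\frac{J(v_R)}{3-2t},\qquad v_L-v_R=t(1-t)(1-2t).$$

For $t<1/2$, the first fraction has the larger numerator and the smaller denominator. For $t>1/2$, both comparisons reverse. Thus $\bar{\mathcal C}'(t)\ne0$.

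On either side of $a$, the numbers of concordant and discordant pairs are monotone in $a$ and in the fitted slope. That slope converges to $\beta$. The law of large numbers for U-statistics and continuity of the limits therefore give $\mathcal C\to\bar{\mathcal C}$ in probability, uniformly near $t$.

Choose a small closed interval near $t$ on which $\bar{\mathcal C}>\bar{\mathcal C}(t)$. For small $\delta$, the minimum of $\bar{\mathcal C}$ there exceeds its maximum on $[t-\delta,t+\delta]$. With probability tending to one, the interval contains a sample point and the same comparison holds for $\mathcal C$. ∎

### A.3 Proof of the Lower Bounds in Theorem 2.1

**The models.** Set

$$M=384\Delta,\qquad N=\min\{\lfloor Q/2\rfloor,\lfloor1/\rho_n\rfloor\},\qquad h^3=\frac{N^2}{16nM^2\log(8N)}.$$

The ratio $N^5/\log(8N)$ increases with $N$, and $\log(8\lfloor1/\rho_n\rfloor)\ge\frac15\log n$ for large $n$. Hence $(Nh)^3\le5\Delta^2/(16M^2)$, which gives $Nh\le1/8$.

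For $i\le N$, put $a_i=1/4+(4i-2)h$ and $\psi_i(u)=\frac M{2N}(h-|u-a_i|)_+$. For $\omega\in\{0,1\}^N$, define

$$m_\omega(x)=\frac MN\sum_{i=1}^N(x_1-a_i)_++\sum_{i=1}^N\omega_i\psi_i(x_1).$$

Block $i$ has one kink at $a_i$ if $\omega_i=0$. It has two kinks at $a_i\pm h$, and none at $a_i$, if $\omega_i=1$. Thus $m_\omega$ is a positive combination of at most $2N\le Q$ hinges, with knots in $[1/4,3/4]$ and total weight $M$.

Take $X$ uniform and independent errors $N(0,1/16)$. Since $0\le m_\omega\le3M/4<1/2$, we have $\mathrm E(e^{Y^2}\mid X)\le\sqrt{8/7}\,e^{2/7}<2$.

Here $k_{1,1/2}(u)=(|u-\frac12|-\frac14)/2$. The integral $\int_0^1(u-t)_+k_{1,1/2}(u)\,du$ is symmetric about $t=1/2$ and equals $t^2(3-4t)/48$ for $t\le1/2$. It is therefore at least $1/384$ on $[1/4,3/4]$. Hence $\Gamma^*\ge\Delta$, and all these models belong to $\mathcal P(\Delta,Q)$.

**The posterior.** Give $\omega$ the uniform prior. The $\psi_i$ have disjoint supports, so the posterior is a product measure. Its log odds are

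$$\Lambda_i=(\omega_i-\tfrac12)\sigma_i^2+\sigma_i\zeta_i,\qquad \sigma_i^2=16\sum_{l=1}^n\psi_i(X_1(l))^2,$$

where $\zeta_i$ is standard normal given $\omega$ and the design.

We have $nh\ge cn^{2/3}$. By Chernoff's bound, with probability at least $3/4$ for large $n$, every support contains at most $4nh$ observations. In that case $\sigma_i^2\le16nM^2h^3/N^2=1/\log(8N)$ for all $i$.

Also, $\max_i|\zeta_i|\le\sqrt{2\log(8N)}$ with probability at least $3/4$. Thus, with probability at least $1/2$, all blocks simultaneously satisfy $|\Lambda_i|\le2$.

**The loss.** Consider an output $(1,a)$, and let $a_i$ be a centre nearest to $a$. The knots of all other blocks are at distance at least $h$ from $a$. If $|a-a_i|\ge h/2$, the loss is at least $h/2$ when $\omega_i=0$. Otherwise it is at least $h/2$ when $\omega_i=1$. An output on another variable has loss one.

When $\max_i|\Lambda_i|\le2$, every output therefore has posterior expected loss at least $h/\{2(1+e^2)\}$. So the Bayes risk is at least $h/34$. Substituting the two possible values of $N$ gives the stated bounds, including the case $Q=\infty$. ∎

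## B Supplements for Section 3

### B.1 Proof of Lemma 3.1

Each half of a bin has conditional probability at least $1/(2\lambda^2)$. We have $0\le V\le12$, and $V\ge1/4$ when $U_1$ and $U_3$ lie in the outer halves of their bins. This proves the bounds on $\nu_w$.

Write $u_b$ and $f_b$ for the conditional means of $U$ and $f(U)$ in bin $b$. The same half-bin bound gives $u_{b+1}-u_b\ge c/B$.

Let $A_w(f)$ be the mean of $\xi$ when $W_i$ is replaced by $f(U_i)$. If $b$ is the middle bin of $w$, independence of the three points gives

$$\begin{aligned}A_w(f)&=B(u_b-u_{b-1})(u_{b+1}-u_b)\,\delta_b(f),\\ \delta_b(f)&=\frac{f_{b+1}-f_b}{u_{b+1}-u_b}-\frac{f_b-f_{b-1}}{u_b-u_{b-1}}.\end{aligned} \tag{7}$$

Taking $W_i=U_i^2$ in (4) gives $\xi=V/B^2$. Therefore $\kappa_w=A_w(g)/A_w(u^2)$.

(i) By independence of the regressors, $g(u)=\mathrm E\{m(u,X_{-j})\phi_{j,z}(X)\}$. This is affine almost everywhere on a null window, so $A_w(g)=0$.

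(ii) Let $v_1<\dots<v_6$ be the means of $U$ in the six half-bins of $w$. Let $\bar f$ interpolate linearly the corresponding means of $f(U)$. Then $\bar f$ is an affine function plus a linear combination of the four hinges $(u-v_i)_+$, $2\le i\le5$. By (7), the hinge coefficients are fixed positive multiples of the values $A_{w'}(f)$ at the four children $w'$.

Condition on the half-bins containing $U_1,U_2,U_3$. This expresses $A_w(f)$ as an average of terms

$$B\{(v_l-v_k)\bar f(v_i)-(v_l-v_i)\bar f(v_k)+(v_k-v_i)\bar f(v_l)\},\qquad i<k<l.$$

Each term vanishes on affine functions and is nonnegative on hinges. Hence $A_w=\sum_{w'}c_{w'}A_{w'}$, with coefficients $c_{w'}\ge0$ that do not depend on $f$. Apply this identity to $g$ and to $u^2$, and divide.

(iii) Write $k=k_{j,z_j}$. The regression slope of a hinge on $U$ lies in $[0,1]$, so $k$ is 1-Lipschitz. It has mean zero, so $|k|\le1$. Assumption 2.2 gives $|g|\le1$.

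Let $\ell$ be the line through $(u_1,g_1)$ and $(u_2,g_2)$. Its slope satisfies $|\ell'|\le CB$. Summing the slope changes gives $\max_b|g_b-\ell(u_b)|\le\sum_b|\delta_b(g)|$.

Since $k$ is orthogonal to $\ell$, we have $\Gamma(j,z)=\mathrm E\{(g-\ell)(U)k(U)\}$. Within any bin, the covariance of $g-\ell$ and $k$ is at most $(1+|\ell'|/B)/B\le C/B$ in absolute value. Therefore

$$|\Gamma(j,z)|\le\sum_b|\delta_b(g)|+\frac CB\le\frac CB\sum_w|\kappa_w|+\frac CB,$$

where the last step uses (7). ∎

### B.2 Proof of Lemma 3.2

The function $\Gamma(j,\cdot)$ is Lipschitz, with a constant depending only on $p$ and $\lambda$. Its maximum absolute value over the grid and over $j$ is thus $\Gamma^*-o(1)$.

Each $\hat\Gamma(j,z)$ is a fixed rational function of finitely many sample means of uniformly sub-Gaussian variables. Its denominator is the sample variance of $X_j$, and $\operatorname{Var}X_j\ge1/(12\lambda)$. Hoeffding's inequality and a union bound give $\max|\hat\Gamma-\Gamma|=o(1)$ on the grid, with probability at least $1-1/n$. These bounds are uniform over the class.

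On that event and for large $n$, both $|\hat\Gamma|$ and $|\Gamma|$ at the selected pair lie in $[\Gamma^*/2,2\Gamma^*]$. Since $\Delta\le\Gamma^*\le1$, we obtain

$$c\Delta\le\gamma_0\le1,\qquad c_0|\Gamma(j,z)|\ge5\gamma_0.$$

In particular, $B_s=n^{1/5+o(1)}$ for $0\le s\le\bar s$, so all levels lie in the range of resolutions considered.

Now condition on the first third. In an infinite sample, the observations falling in different bins of one resolution form independent i.i.d. sequences. Thus the triples of a window are i.i.d., and disjoint windows of the same resolution have independent triples.

We have $|\xi|\le2|W_1|+3|W_2|+2|W_3|$, so $\xi$ is uniformly sub-Gaussian. There are $O(n^{1/3})$ windows in total. With probability at least $1-1/n$, all of them satisfy

$$|\bar\xi_w-\mathrm E\xi|+|\hat\nu_w-\nu_w|\le C\sqrt{B\log n/n}.$$

Since $\nu_w\ge c$ and $B\le n^{1/3}$, this proves the first two parts of (6) and fixes $C_1$. Lemma 3.1(iii) then gives

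$$B^{-1}\sum_w|\tilde\kappa_w|\ge(1-n^{-1/4})(5\gamma_0-C/B)\ge4\gamma_0$$

for large $n$. ∎

**Existence of the triples.** In the actual subsamples, each bin used by the algorithm has expected count at least $cn^{2/3}$ and at least twice the required count. By Chernoff's bound, given the first-stage event above, the actual and extended versions of the algorithm differ with probability at most $1/n$.

### B.3 Proof of Lemma 3.3

For a window $w$ below or equal to a root $r$, put $x_w=\operatorname{sgn}(\hat\kappa_r)\tilde\kappa_w/\gamma$. The definition of $B_0$ gives

$$\epsilon_{B_s}\le C_1\sqrt\eta\;2^{-5s/2}\gamma_0\log n. \tag{8}$$

In particular, $\epsilon_{B_{\bar s}}\le\gamma_0$ for large $n$.

**Step 1: the roots.** By (6), every root satisfies $x_r\ge1$, so no root is null.

Suppose Line 6 is used. The conditions of Lines 4 and 5 failed, so

$$|\tilde\kappa_w|\le\gamma_1+2\epsilon_{B_s}\quad\text{for every window of level }0\le s\le\bar s. \tag{9}$$

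At level $\bar s$, the windows with $|\hat\kappa_w|<2\gamma_0$ contribute at most $3\gamma_0B_{\bar s}$ to the sum in (6). Each remaining window contributes at most $3\gamma_1$. Hence there are at least $\gamma_0B_{\bar s}/(3\gamma_1)$ remaining windows. Grouping them by position modulo three yields a disjoint family containing at least a third of them. Thus

$$|\mathcal R|\ge n^{1/5-o(1)}. \tag{10}$$

**Step 2: moments of one weight.** Let $w$ have level $s<s^*$, and write $\mu_w=\mathrm EF_w$. We have $K\theta_w\mathrm E\xi=b_sx_w$ and $|\theta_w|\le n^{-2/5+o(1)}\le n^{-1/3}$.

For every real $y$, we have $0\le|1+y|-(1+y)\le2|y|^9$. Since $\xi$ is sub-Gaussian, it follows that

$$1+b_sx_w/K\le\mathrm E|1+\theta_w\xi|\le1+b_sx_w/K+Cn^{-3}.$$

As $K\le n$ and $b_{\bar s}^2/K\to0$, for large $n$ we obtain

$$\mu_w\le1.1\,e^{b_sx_w},\qquad \mu_w\ge0.9\,e^{b_sy}\ \text{ whenever }0\le y\le\min(x_w,1). \tag{11}$$

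Next, $\mathrm E(1+\theta_w\xi)^2=(1+\theta_w\mathrm E\xi)^2+\theta_w^2\operatorname{Var}\xi$, and $1+\theta_w\mathrm E\xi\ge1/2$. Hence $\mathrm EF_w^2\le\mu_w^2\exp(CK\theta_w^2)$. Furthermore,

$$K\theta_w^2\le\frac{Cb_s^22^{-4s}B_0^5}{n\gamma^2}\le C\eta\,b_s^22^{-4s}(\gamma_0/\gamma)^2\log n.$$

Different levels use independent data, and $\sum_sb_s^22^{-4s}<\infty$. So every path satisfies

$$\mathrm EF(\pi)=\prod_{s<s^*}\mu_{w_s},\qquad \mathrm EF(\pi)^2\le e^v\{\mathrm EF(\pi)\}^2,\qquad v=C_2\eta(\gamma_0/\gamma)^2\log n. \tag{12}$$

**Step 3: proof of (i).** Put $y_s=1-1/\{2(s+1)\}$, so that $y_{s+1}-y_s=4/b_s$ and $b_sy_s\ge8$. Call a level-$s$ window *good* if $x_w\ge y_s$. All roots are good.

By Lemma 3.1(ii) and the first part of (6), a good window of level $s+1$ has a child $w'$ with

$$x_{w'}\ge(1-2n^{-1/4})y_{s+1}\ge y_s+3/b_s.$$

This child is good, and (11) gives $\mu_{w'}\ge18e^{b_sy_s}$. A level-$s$ window $w$ that is not good has $\mu_w\le1.1e^{b_sy_s}$.

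Let $Z_s$ be the total expected weight of the partial paths from the roots to level $s$. Let $G_s$ be the contribution of those ending at good windows. Then $Z_{s^*}=G_{s^*}=|\mathcal R|$ and $Z_0=\mathrm ET$. If $Z_{s+1}\le2G_{s+1}$, then

$$G_s\ge18e^{b_sy_s}G_{s+1},\qquad Z_s-G_s\le4.4\,e^{b_sy_s}Z_{s+1}\le G_s.$$

By downward induction, $Z_s\le2G_s$ at every level. It follows that

$$Z_s\ge9e^8Z_{s+1}\ge44Z_{s+1}.$$

All descendants of a null window are null, and a null window has $\mu_w\le1.1$. The paths whose level-$s$ window is null therefore have total expected weight at most

$$4.4^{s+1}Z_{s+1}\le10^{-(s+1)}Z_0.$$

If a path contains no null window, its loss is at most $3/B_0$. If its highest null level is $s$, its window of level $s+1$ contains both a true split and the output. Its loss is then at most $3\cdot2^{s+1}/B_0$. Summing over paths gives

$$\sum_\pi d(\pi)\mathrm EF(\pi)\le\frac{3Z_0}{B_0}\Big(1+\sum_{s\ge0}5^{-(s+1)}\Big)\le\frac{4Z_0}{B_0}.$$

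**Step 4: proof of (ii).** Let $T_r$ be the total weight of the paths from root $r$. Minkowski's inequality and (12) give $\mathrm ET_r^2\le e^v(\mathrm ET_r)^2$. The roots are disjoint, so the $T_r$ are independent. Hence

$$\frac{\operatorname{Var}T}{(\mathrm ET)^2}\le(e^v-1)\,\frac{\max_r\mathrm ET_r}{Z_0}. \tag{13}$$

If Line 5 is used, then $v=C_2\eta/\sqrt{\log n}$, and (ii) follows.

If Line 6 is used, then $e^v=n^{C_2\eta}$. By (8), (9) and (11),

$$\mathrm ET_r\le4.4^{\bar s}\exp\Big[\sum_{s<\bar s}b_s\big\{(\log n)^{3/4}+2C_1\sqrt\eta\,2^{-5s/2}\log n\big\}\Big]\le n^{C_3\sqrt\eta+o(1)},$$

because $\bar s=O(\log\log n)$. Step 3 and (10) give $Z_0\ge|\mathcal R|\ge n^{1/5-o(1)}$.

The constants $C_2$ and $C_3$ do not depend on $\eta$. Fix $\eta$ so that $C_2\eta+C_3\sqrt\eta\le1/10$. Then (13) is at most $n^{-1/10+o(1)}$, which proves (ii). ∎

### B.4 Proof of the Upper Bounds in Theorem 2.1

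The exceptional events of Supplement B.2 contribute at most $3/n$ to the risk, which is negligible. Condition on first two thirds of the data that satisfy the conclusions of Lemma 3.2.

If Line 4 returns a window, (6) shows that this window is not null. The loss is then at most $3/B_0$.

Otherwise, every possible output lies in a root. A root is not null and has length at most $6\sqrt{\log n}/B_0$. Distinguish whether $T\ge\mathrm ET/2$. By Lemma 3.3 and Chebyshev's inequality, the conditional risk is at most

$$\frac2{\mathrm ET}\sum_\pi d(\pi)\mathrm EF(\pi)+\frac{6\sqrt{\log n}}{B_0}\cdot\frac{4\operatorname{Var}T}{(\mathrm ET)^2}\le\frac C{B_0}.$$

Since $\gamma_0\ge c\Delta$, we have $1/B_0\le C\rho_n$. This proves the bound $C\rho_n$.

For finite $Q$, put $\bar B=\{n\gamma_0^2/(4C_1^2Q^2\log n)\}^{1/3}$, so that $\bar B\le n^{1/3}$. If $\bar B<B_0$, the bound $C/B_0$ is already at most $C/\bar B$.

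If $\bar B\ge B_0$, let $B\ge B_0$ be the largest power of two not exceeding $\bar B$. At most $3Q$ windows of resolution $B$ are not null. By (6), one of them satisfies

$$|\tilde\kappa_w|\ge\frac{4\gamma_0B}{3Q}>2\epsilon_B,$$

since $\epsilon_B\le\gamma_0B/(2Q)$. Line 4 then returns a non-null window of length at most $3/B\le6/\bar B$.

In both cases the conditional risk is at most $C/\bar B\le C\{Q^2\log n/(n\Delta^2)\}^{1/3}$. ∎

## C Supplements for Section 4

### Proof of Proposition 4.1

In each part we construct two models, or mixtures of models. One has splits only on $X_1$, and the other has splits only on $X_2$. Every output has loss one under at least one of them. It therefore suffices to make the total variation distance between their sample laws tend to zero for fixed $n$.

(i) Take $X$ uniform, independent errors $N(0,1/16)$, and

$$m_1(x)=\frac{\lfloor Lx_1\rfloor x_2}{2L},\qquad m_2(x)=\frac{x_1\lfloor Lx_2\rfloor}{2L}.$$

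Both are segmented linear and satisfy Assumption 2.2. The function $m_j$ has splits only on $X_j$. As $L\to\infty$, both converge uniformly to $x_1x_2/2$, whose $L^2$ distance from the affine functions is $1/24$. The Kullback–Leibler divergence between the sample laws is $8n\|m_1-m_2\|_2^2$, which tends to zero.

(ii) Let $\chi(u)=\operatorname{sgn}(u-1/2)$. For $y\in\{-1/2,1/2\}$, define

$$q(y\mid x)=\tfrac12+\tfrac y4\{\chi(x_1)+\chi(x_2)\},\qquad q_j(y\mid x_j)=\tfrac12+\tfrac y4\chi(x_j).$$

For $j\in\{1,2\}$, build a random model as follows. Cut the square along axis $j$ into $2L$ equal slabs, and give each slab an independent label $y$ drawn from $q_j$. On a slab labelled $y$, set $Y=y$ and give $X$ the density $q(y\mid x)/q_j(y\mid x_j)$. This density lies in $[2/3,4/3]$ and makes $X_j$ uniform. The model has splits only on $X_j$.

Since $\chi$ is not affine, there is $a$ with $\int_0^1\chi\,k_{j,a}\ne0$. The labels are independent with means $\chi/8$. Hence $\mathrm E\{Yk_{j,a}(X_j)\}$ converges in probability, over the labels, to $\frac18\int_0^1\chi\,k_{j,a}$. For a small absolute $\Delta$, the random model thus satisfies $\Gamma^*\ge\Delta$ with probability tending to one. Conditioning on this event changes the mixture by $o(1)$ in total variation.

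On samples whose $n$ points lie in distinct slabs, the likelihood averaged over the labels equals $\prod_{l=1}^nq(Y(l)\mid X(l))$. Such samples have probability at least $1-n^2/(4L)$. Both mixtures therefore converge in total variation to the same law as $L\to\infty$. ∎
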